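# A Primal-Dual Interior-Point Method on Tame Nonlinear Programs: Convergence of Bounded Iterates without Isolated Stationary Points or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem for the interior-point method of Tits, Wächter, Bakhtiari, Urban and Lawrence assumes isolated stationary points and strict complementarity. We keep its constraint qualification and its conditions on the Hessian estimates, and remove those two assumptions for $C^1$ tame data, such as real analytic or semialgebraic data. Every bounded infinite run of the unchanged algorithm then has finite length and converges, with its multiplier estimates, to a KKT triple. For arbitrary $C^1$ data, all accumulation points of a bounded run are KKT points if the constraints are affine or if one arc search test is tightened. Two examples, with specially chosen Hessian estimates, show that for the unchanged algorithm tameness cannot be replaced by $C^\infty$ smoothness, nor linear independence by the Mangasarian–Fromovitz condition. For $C^3$ data, Q-quadratic convergence extends to manifolds of solutions, under strict complementarity, a transversal second order condition, a bound on the multipliers and an explicit Hessian modification.

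## 1 Introduction

We study the nonlinear program

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_j(x)=0,\ j=1,\dots,m_{\rm e},\qquad d_j(x)\ge0,\ j=1,\dots,m_{\rm i}, \tag{P}
$$

with continuously differentiable, possibly nonconvex data. Algorithm A of Tits, Wächter, Bakhtiari, Urban and Lawrence [1] combines the feasible iteration of Panier, Tits and Herskovits [2] with the exact penalty scheme of Mayne and Polak [3]. Theorem 6 of [1] states that a bounded run converges to a Karush–Kuhn–Tucker (KKT) point. Besides a constraint qualification and bounds on the Hessian estimates, it makes two assumptions. All stationary points of the penalized problems must be isolated, including those with multipliers of the wrong sign (Assumption 5 there). Also, some accumulation point must be an isolated, strictly complementary KKT point (Assumption 6). This rules out, for instance, overparametrized models and solutions with weakly active constraints.

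Other work has dealt with wrong-sign stationary points by changing the search direction. Bakhtiari and Tits [4] choose the barrier parameters so as to steer away from such points. Qi and Qi [5] use the Fischer–Burmeister function and an additional linear system. Tang et al. [6] recently combined that method with the penalty rule of [1], on manifolds. The methods of [5, 6] have KKT accumulation points without an isolation assumption, but their local analysis rests on second order sufficiency. First order interior methods face the same difficulty with spurious stationary points [7].

Convergence of the entire sequence without second order conditions is usually obtained from the Kurdyka–Łojasiewicz (KL) inequality [8, 9]. For nonlinear programs the closest result is that of Bolte and Pauwels [10]. It concerns majorization methods that solve a strongly convex subproblem at each step. It needs Lipschitz gradients, but a weaker constraint qualification than ours. A change of variables followed by the KL inequality is used for mirror descent in [11]. A contrast between analytic and $C^\infty$ objectives is shown in [12] for a first order method on polytopes. Fast convergence to manifolds of unconstrained minimizers is studied in [13]. We know of no published KL-based convergence theorem for a primal-dual interior-point method with nonlinear constraints.

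We prove the following for bounded runs, under the constraint qualification and Hessian bounds of [1].

1. For $C^1$ tame data, the full conclusion of [1, Theorem 6] holds for the unchanged algorithm without Assumptions 5 and 6 of [1]. The run has finite length, and the rate is at least polynomial for analytic data (Theorem 8).
2. For arbitrary $C^1$ data, either one of those two assumptions suffices. With neither, all accumulation points are KKT points if the constraints are affine, or if one arc search test is given an Armijo form (Theorem 8).
3. Q-quadratic convergence [1, Theorem 8] extends to manifolds of solutions when small eigenvalues are raised to a fixed threshold. This needs $C^3$ data, strict complementarity, multipliers below the algorithm's cap, and transversal curvature above the threshold (Theorem 9).

We also show that item 1 is sharp in two respects. With admissible Hessian estimates, the unchanged algorithm can have no KKT accumulation point on a $C^\infty$ problem with linearly independent constraint gradients. It can also converge to a non-KKT point on a problem with quadratic data that satisfies the Mangasarian–Fromovitz and constant rank conditions.

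Section 2 treats inequality constraints. Section 3 states the full algorithm, Section 4 proves the main theorems, and Section 5 gives the examples. Section 6 concludes, and two step size estimates are proved in the appendix. Norms are Euclidean, $\mathrm e$ is a vector of ones, and superscripts $(j)$ denote components. The positive constants $C$ and $\beta$ do not depend on the iteration and may change from line to line.

## 2 Problems Without Equality Constraints

### 2.1 Brief review of the iteration

In this section the problem is

$$\min f(x)\quad\text{s.t.}\quad d_j(x)\ge0,\quad j=1,\dots,m. \tag{1}$$

Let $g=\nabla f$, let $B$ be the Jacobian of $d$, and let $D=\operatorname{diag}(d_j)$. A feasible $x$ is *stationary* if $g(x)=B(x)^T\lambda$ and $D(x)\lambda=0$ for some $\lambda$. It is a *KKT point* if this holds with $\lambda\ge0$. Functions written without an argument are evaluated at $x_k$.

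The parameters are $\xi\in(0,\frac12)$, $\eta,\theta,\kappa\in(0,1)$, $\nu>2$, $\tau\in(2,3)$, $z_{\max}>0$ and $\chi\in[0,1)$. **The value $\chi=0$ gives exactly the iteration of [1].** Initially $d(x_0)>0$ and $0<z_0\le z_{\max}\mathrm e$.

At iteration $k$, put $q_k^{(j)}=z_k^{(j)}/d_j$ and $Q_k=\operatorname{diag}(q_k^{(j)})$. A symmetric $W_k$ is chosen so that $S_k=W_k+B^TQ_kB$ is positive definite. With $\lambda=z_k+\Delta z$, the primal-dual system for the barrier vector $tz_k$ reads

$$W_k\Delta x+g-B^T\lambda=0, \tag{2}$$

$$\langle\nabla d_j,\Delta x\rangle=t-d_j\lambda^{(j)}/z_k^{(j)},\qquad j=1,\dots,m. \tag{3}$$

Its solution is $(\Delta x_k^0+tv_k,\ \lambda_k^0+t\zeta_k)$, where

$$\Delta x_k^0=-S_k^{-1}g,\quad \lambda_k^0=-Q_kB\Delta x_k^0,\quad v_k=S_k^{-1}B^TQ_k\mathrm e,\quad \zeta_k=Q_k(\mathrm e-Bv_k).$$

Define $\varepsilon_k\ge0$ by $\varepsilon_k^2=\langle\Delta x_k^0,S_k\Delta x_k^0\rangle=-\langle g,\Delta x_k^0\rangle$. If $\Delta x_k^0=0$, then $g=0$ and the iteration stops. Otherwise it proceeds as follows.

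*Direction.* Let $t_k$ be the largest $t\le\|\Delta x_k^0\|^\nu$ with $t\langle g,v_k\rangle\le(1-\theta)\varepsilon_k^2$. Let $(\Delta x_k,\lambda_k)$ solve (2)–(3) with $t=t_k$. Then $t_k>0$ and $\langle g,\Delta x_k\rangle\le-\theta\varepsilon_k^2$.

*Correction.* Put $I_k=\{j:\lambda_k^{(j)}\ge d_j\}$ and $J_k=\{j:\lambda_k^{(j)}\le-d_j\}$. Put

$$\pi_k=\max_{j\in I_k}|1-z_k^{(j)}/\lambda_k^{(j)}|,\qquad \psi_k=\max\{\|\Delta x_k\|^\tau,\ \pi_k^\kappa\|\Delta x_k\|^2\},$$

with $\pi_k=0$ if $I_k=\emptyset$. Let $\Delta\tilde x_k$ solve

$$\min\tfrac12\langle\Delta\tilde x,W_k\Delta\tilde x\rangle\quad\text{s.t.}\quad d_j(x_k+\Delta x_k)+\langle\nabla d_j,\Delta\tilde x\rangle=\psi_k,\ j\in I_k. \tag{4}$$

Replace it by $0$ if $J_k\ne\emptyset$, if (4) has no solution, or if $\|\Delta\tilde x_k\|>\|\Delta x_k\|$.

*Arc search.* With $x(\alpha)=x_k+\alpha\Delta x_k+\alpha^2\Delta\tilde x_k$, let $\alpha_k$ be the first of $1,\eta,\eta^2,\dots$ such that

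$$f(x(\alpha))\le f(x_k)+\xi\alpha\langle g,\Delta x_k\rangle, \tag{5}$$

$$d(x(\alpha))>0, \tag{6}$$

$$d_j(x(\alpha))\ge d_j(x_k)+\chi\alpha\langle\nabla d_j,\Delta x_k\rangle,\qquad j\in J_k. \tag{7}$$

The search is finite, because (3) gives $\langle\nabla d_j,\Delta x_k\rangle\ge t_k>0$ for $j\in J_k$.

*Update.* Set $x_{k+1}=x(\alpha_k)$. If $J_k\neq\emptyset$, reset $z_{k+1}=z_0$. Otherwise set

$$z_{k+1}^{(j)}=\min\{\max\{\|\Delta x_k\|^2,\lambda_k^{(j)}\},z_{\max}\}. \tag{8}$$

The proofs use only that the reset vector is a fixed element of $(0,z_{\max}]^m$. They therefore apply to any tail of a run.

### 2.2 Global convergence without isolated stationary points

The following hypotheses are in force in the rest of Section 2 and in the appendix.

**(H1)** $f$ and $d$ are $C^1$.

**(H2)** At each feasible point, the gradients of the active constraints are linearly independent.

**(H3)** The sequence $\{x_k\}$ is infinite and bounded. There are $\sigma_1,\sigma_2>0$ with $S_k\succeq\sigma_1\mathrm{Id}$ and $\|W_k\|\le\sigma_2$ for all $k$.

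By (H2), a stationary point $x$ has a unique multiplier $\lambda(x)$.

**Lemma 1.**

(a) *The sequences $\Delta x_k^0,\Delta x_k,\lambda_k^0,\lambda_k$ are bounded, and $\|\Delta x_k-\Delta x_k^0\|+\|\lambda_k-\lambda_k^0\|\le Ct_k$.*

(b) *We have $t_k\ge\beta\|\Delta x_k^0\|^\nu$, $\|\Delta x_k\|\le C\|\Delta x_k^0\|$, and $\sigma_1\|\Delta x_k^0\|^2\le\varepsilon_k^2\le C\|\Delta x_k\|$.*

(c) *We have $\|Q_k^{1/2}B\Delta x_k^0\|+\|g-B^T\lambda_k^0\|+\|D^{1/2}\lambda_k^0\|\le C\varepsilon_k$.*

(d) *We have $f(x_k)-f(x_{k+1})\ge\xi\theta\alpha_k\varepsilon_k^2$ and $\|x_{k+1}-x_k\|\le C\alpha_k\|\Delta x_k^0\|\le C\alpha_k\varepsilon_k$. Hence $\alpha_k\varepsilon_k^2\to0$ and $x_{k+1}-x_k\to0$.*

*Proof.* By (H2) and compactness there is $\epsilon>0$ such that, for every $k$, the gradients indexed by $\mathcal A_k=\{j:d_j(x_k)\le\epsilon\}$ are linearly independent, with least singular value at least $\epsilon$. For $j\notin\mathcal A_k$ we have $q_k^{(j)}\le z_{\max}/\epsilon$.

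Choose bounded vectors $u_k$ with $\langle\nabla d_j,u_k\rangle=1$ for $j\in\mathcal A_k$. Then

$$S_k(v_k-u_k)=B^TQ_k(\mathrm e-Bu_k)-W_ku_k$$

is bounded, so $v_k$ is bounded. So is $\Delta x_k^0=-S_k^{-1}g$. The components of $\lambda_k^0$ and $\zeta_k$ outside $\mathcal A_k$ are therefore bounded. The remaining components are bounded because $B^T\lambda_k^0=g+W_k\Delta x_k^0$ and $B^T\zeta_k=W_kv_k$. This proves (a).

If $t_k<\|\Delta x_k^0\|^\nu$, then $t_k=(1-\theta)\varepsilon_k^2/\langle g,v_k\rangle\ge\beta\|\Delta x_k^0\|^2$. Together with (a), (H3) and $\theta\varepsilon_k^2\le-\langle g,\Delta x_k\rangle$, this gives (b).

For (c), note that

$$\|Q_k^{1/2}B\Delta x_k^0\|^2=\varepsilon_k^2-\langle\Delta x_k^0,W_k\Delta x_k^0\rangle\le(1+\sigma_2/\sigma_1)\varepsilon_k^2 .$$

Also $g-B^T\lambda_k^0=-W_k\Delta x_k^0$ and $\|D^{1/2}\lambda_k^0\|\le z_{\max}^{1/2}\|Q_k^{1/2}B\Delta x_k^0\|$.

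Part (d) follows from (5), from $\|\Delta\tilde x_k\|\le\|\Delta x_k\|$, and from boundedness of $f(x_k)$. △

Stationarity of accumulation points is known from [2], whose case distinction we reuse. We need the stronger fact that the whole sequence of directions tends to zero.

**Proposition 2.** *The sequences $\varepsilon_k$, $\Delta x_k^0$, $\Delta x_k$ and $t_k$ tend to zero. If $x_k\to x^*$ along a subsequence, then $x^*$ is stationary, and $\lambda_k^0$ and $\lambda_k$ tend to $\lambda(x^*)$ along that subsequence.*

*Proof.* By Lemma 1(a)–(c) and uniqueness of multipliers, the second assertion holds for every subsequence along which $\varepsilon_k\to0$. So it suffices to prove $\varepsilon_k\to0$.

Suppose that $\varepsilon_k\ge\beta$ and $x_k\to x^*$ on an infinite set $K$. After shrinking $K$, one of two cases occurs.

*Case 1: $\|\Delta x_{k-1}\|\ge\beta$ on $K$.* The update gives $z_k\ge\beta\mathrm e$, and Lemma 1(b) gives $t_k\ge\beta$. By (3), for large $k\in K$ we have $\langle\nabla d_j,\Delta x_k\rangle\ge t_k/2$ whenever $d_j(x^*)=0$ or $j\in J_k$. Also $\langle g,\Delta x_k\rangle\le-\beta$.

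For $h=f$ and $h=d_j$, uniform continuity of $\nabla h$ on bounded sets gives

$$h(x(\alpha))=h(x_k)+\alpha\langle\nabla h,\Delta x_k\rangle+o(\alpha)$$

uniformly in $k$. Thus (5)–(7) hold for all $\alpha$ in a fixed interval $(0,\bar\alpha]$. So $\alpha_k\ge\beta$ for large $k\in K$, contradicting $\alpha_k\varepsilon_k^2\to0$.

*Case 2: $\Delta x_{k-1}\to0$ on $K$.* Then $\varepsilon_{k-1}\to0$ and $x_{k-1}\to x^*$. Hence $x^*$ is stationary and $\lambda_{k-1}\to\lambda^*=\lambda(x^*)$.

If $\lambda^*$ has a negative component, then $J_{k-1}\ne\emptyset$ and $z_k=z_0$ for large $k\in K$. In all cases $z_k^{(j)}\ge\min\{z_0^{(j)},\lambda_{k-1}^{(j)}\}$. So $z_k^{(j)}$ stays away from zero whenever $\lambda^{*(j)}\neq0$. For these $j$ we have $d_j(x_k)\to0$, and (3) with $t=0$ gives $\langle\nabla d_j,\Delta x_k^0\rangle\to0$. Consequently

$$\varepsilon_k^2=-\langle g-B^T\lambda^*,\Delta x_k^0\rangle-\langle\lambda^*,B\Delta x_k^0\rangle\to0$$

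on $K$, a contradiction. △

**Proposition 3.** *If $\{x_k\}$ converges, its limit is a KKT point. It does converge if one of its accumulation points is isolated among the stationary points.*

*Proof.* Suppose $x_k\to x^*$ and $\lambda(x^*)^{(j)}<0$. Then $d_j(x^*)=0$, and $j\in J_k$ for all large $k$ by Proposition 2. By (7), the positive sequence $d_j(x_k)$ is eventually nondecreasing, which is impossible.

Since $x_{k+1}-x_k\to0$, the set of accumulation points is connected. It consists of stationary points, which proves the second claim. △

We call the data *tame* if their restrictions to compact boxes are all definable in one o-minimal expansion of the real field. Real analytic and semialgebraic data are tame [9]. We use the following theorem from [14], in the form given in [9, Section 4.3].

**KL inequality.** *Let $h$ be proper, lower semicontinuous and definable. Suppose its limiting subdifferential $\partial h(\bar w)$ is nonempty. Then there are a neighborhood $U$ of $\bar w$, a number $\bar r>0$, and a continuous concave $\varphi:[0,\bar r)\to[0,\infty)$ with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,\bar r)$, such that*

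$$\varphi'(h(w)-h(\bar w))\operatorname{dist}(0,\partial h(w))\ge1$$

*whenever $w\in U$ and $0<h(w)-h(\bar w)<\bar r$.*

The inequality is of no direct use in the variable $x$, since the iterates are interior and $\varepsilon_k$ does not bound $\|g\|$. We apply it after introducing squared slack variables.

**Proposition 4.** *If $f$ and $d$ are tame, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a KKT point $x^*$. If they are real analytic, then $\|x_k-x^*\|=O(k^{-a})$ for some $a>0$.*

*Proof.* Let $x^*$ be an accumulation point. Then $F_k=f(x_k)-f(x^*)$ decreases strictly to zero. Fix a compact box with $x^*$ in its interior. Put $h(x,s)=f(x)$ if $x$ lies in the box and $d_j(x)=(s^{(j)})^2$ for all $j$, and put $h=+\infty$ otherwise. This function is proper, lower semicontinuous and definable.

For any $\lambda$, $h$ agrees on its domain with the $C^1$ function $f(x)-\sum_j\lambda^{(j)}(d_j(x)-(s^{(j)})^2)$. Hence, on that domain,

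$$\big(g(x)-B(x)^T\lambda,\ 2\operatorname{diag}(s)\lambda\big)\in\partial h(x,s).$$

Apply the KL inequality at $(x^*,\sqrt{d(x^*)})$, with $w=(x_k,\sqrt{d(x_k)})$ and $\lambda=\lambda_k^0$. By Lemma 1(c), there is $r>0$ such that $C\varphi'(F_k)\varepsilon_k\ge1$ for all large $k$ with $\|x_k-x^*\|<r$. For such $k$, concavity and Lemma 1(d) give

$$\varphi(F_k)-\varphi(F_{k+1})\ge\varphi'(F_k)\,\xi\theta\alpha_k\varepsilon_k^2\ge\beta\|x_{k+1}-x_k\|. \tag{9}$$

We finish as in [8, 9]. Choose a large $k$ with $\|x_k-x^*\|+\varphi(F_k)/\beta<r$. By induction and (9), all later iterates stay within $r$ of $x^*$, and the remaining length is at most $\varphi(F_k)/\beta$. Proposition 3 shows that $x^*$ is a KKT point. The rate is proved in the appendix. △

The next result needs neither tameness nor convergence. Near a point where the $j$th multiplier is negative, the barrier term makes $d_j^{1/\nu}$ grow in proportion to the distance travelled.

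**Proposition 5.** *Suppose that $\chi>0$, or that every $d_j$ is convex (for example, affine). Then every accumulation point of $\{x_k\}$ is a KKT point.*

*Proof.* When $J_k\ne\emptyset$ the correction is zero. So in either case there is $\chi'>0$ with

$$d_j(x_{k+1})\ge d_j(x_k)+\chi'\alpha_k\langle\nabla d_j,\Delta x_k\rangle,\qquad j\in J_k .$$

Let $x^*$ be an accumulation point with $\lambda(x^*)^{(j)}=-2b<0$. By Proposition 2 there are $r>0$ and $k_0$ such that $\lambda_k^{(j)}\le-b$ on

$$K=\{k\ge k_0:\|x_k-x^*\|\le2r\}.$$

By (3), $b\,d_j(x_k)\le z_{\max}|t_k-\langle\nabla d_j,\Delta x_k\rangle|$ on $K$. Hence $d_j(x_k)\to0$ on $K$, and after increasing $k_0$ we have $j\in J_k$ for all $k\in K$.

By (3) and Lemma 1(b), there is then $\beta\le1$ such that

$$d_j(x_{k+1})\ge d_j(x_k)+\beta\alpha_k\big(d_j(x_k)+\|\Delta x_k^0\|^\nu\big),\qquad k\in K.$$

For $u,v\ge0$ and $s\in[0,1]$, the mean value theorem gives

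$$(u+sv)^\nu\le u^\nu+\nu s(u+v)^\nu\le u^\nu+\nu2^{\nu-1}s\,(u^\nu+v^\nu).$$

Take $u=d_j(x_k)^{1/\nu}$, $v=\|\Delta x_k^0\|$ and $s=\beta\alpha_k/(\nu2^{\nu-1})$. With Lemma 1(d) and a new $\beta$, we obtain

$$d_j(x_{k+1})^{1/\nu}\ge d_j(x_k)^{1/\nu}+\beta\|x_{k+1}-x_k\|,\qquad k\in K. \tag{10}$$

Since $d_j(x_k)$ is positive and tends to zero on $K$, (10) shows that $K$ cannot contain all large indices.

Take $k\in K$ with $\|x_k-x^*\|\le r$, and let $l>k$ be the first index outside $K$. Summing (10) gives $d_j(x_l)\ge(\beta r)^\nu$. But $l-1\in K$ and $x_l-x_{l-1}\to0$, so $d_j(x_l)\to0$ as $k\to\infty$. This is a contradiction. △

### 2.3 Local quadratic convergence

Let $\mathcal L(x,z)=f(x)-\langle z,d(x)\rangle$, $H_k=\nabla^2_{xx}\mathcal L(x_k,z_k)$ and $\hat S_k=H_k+B^TQ_kB$. Near a nonisolated solution, $\hat S_k$ can have eigenvalues close to zero. Fix $\sigma>0$, take an orthonormal eigendecomposition $\hat S_k=\sum_i\mu_iu_iu_i^T$, and set

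$$W_k=H_k+E_k,\qquad E_k=\sum_{\mu_i<\sigma}(\sigma-\mu_i)u_iu_i^T. \tag{11}$$

Then $S_k\succeq\sigma\,\mathrm{Id}$ and $\|E_k\|\le\sigma+\|H_k\|$, so this choice satisfies the bounds in (H3) on a bounded run.

**(H4)** The data are $C^3$ and $x_k\to x^*$. With $\lambda^*=\lambda(x^*)$ and $I=\{j:d_j(x^*)=0\}$:

- (a) $\lambda^{*(j)}>0$ for $j\in I$;
- (b) the KKT points near $x^*$ form a $C^1$ submanifold $M$ of dimension $\ell\ge0$, on which $\lambda(x)\le z_{\max}\mathrm e$;
- (c) $\langle h,\nabla^2_{xx}\mathcal L(x^*,\lambda^*)h\rangle>\sigma\|h\|^2$ for all $h\ne0$ orthogonal to $T_{x^*}M$ and to $\nabla d_j(x^*)$, $j\in I$.

This is a constrained form of the Morse–Bott condition [13]. For $\ell=0$ and small $\sigma$, (c) is second order sufficiency.

**Proposition 6.** *Suppose (H4) holds and $W_k$ is given by (11) for all large $k$. Then $\alpha_k=1$ for all large $k$, and $(x_k,z_k)\to(x^*,\lambda^*)$ Q-quadratically.*

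*Proof.* By Proposition 2 and (H4), for large $k$ we have $J_k=\emptyset$ and $I_k=I$, and $w_k=(x_k,z_k)$ tends to $w^*=(x^*,\lambda^*)$. Thus $q_k^{(j)}\to\infty$ for $j\in I$, and $q_k^{(j)}\to0$ for $j\notin I$. For large $k$, (H3) then gives

$$\langle h,W_kh\rangle\ge\tfrac12\sigma_1\|h\|^2\quad\text{if }\langle\nabla d_j,h\rangle=0\text{ for all }j\in I. \tag{12}$$

The appendix shows that, for large $k$,

$$\alpha_k=1,\qquad\Delta\tilde x_k=O(\|\Delta x_k\|^2+\pi_k\|\Delta x_k\|). \tag{13}$$

*Step 1: an error bound.* Let $\mathcal N(x,z)=(g(x)-B(x)^Tz,\ D(x)z)$. By (H2) and (H4), the set $\Omega=\{(x,\lambda(x)):x\in M\}$ is a $C^1$ manifold near $w^*$, with active set $I$ throughout. The map $\mathcal N$ vanishes on $\Omega$.

If $\mathcal N'(w^*)(h,\zeta)=0$, then $\zeta^{(j)}=0$ for $j\notin I$, $\langle\nabla d_j(x^*),h\rangle=0$ for $j\in I$, and $\nabla^2_{xx}\mathcal L(w^*)h=B(x^*)^T\zeta$. After subtracting a tangent vector of $\Omega$, we may assume $h\perp T_{x^*}M$. Then (H4)(c) gives $h=0$, and (H2) gives $\zeta=0$. So $\ker\mathcal N'(w^*)=T_{w^*}\Omega$.

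It follows that $\mathcal N'$ is uniformly injective on the normal spaces of $\Omega$ near $w^*$. Expanding $\mathcal N$ about a nearest point of $\Omega$ yields

$$\operatorname{dist}(w,\Omega)\le C\|\mathcal N(w)\|\quad\text{for }w\text{ near }w^*. \tag{14}$$

Let $r_k=\operatorname{dist}(w_k,\Omega)$, attained at $\bar w=(\bar x,\bar\lambda)$. With $Z_k=\operatorname{diag}(z_k)$, the system (2)–(3) is

$$\begin{bmatrix}W_k&-B^T\\Z_kB&D\end{bmatrix}\begin{bmatrix}\Delta x\\\lambda-z_k\end{bmatrix}=-\mathcal N(w_k)+\begin{bmatrix}0\\tz_k\end{bmatrix}. \tag{15}$$

By (12), (H2) and the kernel computation above, every accumulation point of these bounded matrices is nonsingular. Their inverses are therefore bounded. Taking $t=0$ and then $t=t_k$ gives

$$\|\Delta x_k\|+\|\lambda_k-z_k\|=O(r_k),\qquad t_k=O(r_k^\nu). \tag{16}$$

*Step 2: every eigenvalue of $\hat S_k$ below $\sigma$ is $O(r_k)$.* For large $k$, we have $\langle h,\hat S_kh\rangle>\sigma$ for all unit $h\perp T_{x^*}M$. Otherwise, since $q_k^{(j)}\to\infty$ on $I$, a limit of violating vectors would contradict (H4)(c). So at most $\ell$ eigenvalues lie below $\sigma$.

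For $h\in T_{\bar x}M$, let $(h,\zeta)$ be the corresponding tangent vector of $\Omega$. Then $\|\zeta\|\le C\|h\|$ and $\mathcal N'(\bar w)(h,\zeta)=0$. For $j\in I$ we have $1/q_k^{(j)}=O(r_k)$ and $\langle\nabla d_j(x_k),h\rangle=O(r_k\|h\|)$. By (H2) there is therefore $h'$, linear in $h$, with

$$\|h'-h\|\le Cr_k\|h\|,\qquad q_k^{(j)}\langle\nabla d_j,h'\rangle=-\zeta^{(j)}\quad(j\in I).$$

For $j\notin I$ we have $\zeta^{(j)}=0$ and $q_k^{(j)}=O(r_k)$. Hence

$$\hat S_kh'=H_kh'-B^T\zeta+O(r_k\|h\|)=O(r_k\|h\|).$$

The vectors $h'$ fill an $\ell$-dimensional space. By the minimax principle for $\hat S_k^2$, at least $\ell$ eigenvalues of $\hat S_k$ are $O(r_k)$. For large $k$ these are exactly the eigenvalues below $\sigma$.

*Step 3: $E_k\Delta x_k=O(r_k^2)$.* Let $\hat S_ku=\mu u$, with $\|u\|=1$ and $\mu<\sigma$. The vector $B^TQ_kBu=\mu u-H_ku$ is bounded, so $Q_kBu$ is bounded by (H2). With (H4)(a), this shows that $\langle\nabla d_j,u\rangle/d_j$ is bounded for every $j$.

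Expanding $\mathcal N(\bar w)=0$ about $w_k$ gives

$$g=B^T\bar\lambda-H_k(\bar x-x_k)+O(r_k^2),\qquad \bar\lambda^{(j)}=-q_k^{(j)}\langle\nabla d_j,\bar x-x_k\rangle+O(r_k^2)/d_j .$$

Therefore, by Step 2,

$$\langle u,g\rangle=-\langle\hat S_ku,\bar x-x_k\rangle+O(r_k^2)=O(r_k^2).$$

Since $S_ku=\sigma u$, we get $\langle u,\Delta x_k\rangle=-\langle u,g\rangle/\sigma+O(t_k)=O(r_k^2)$. This proves the claim.

*Step 4: conclusion.* By (15), (16) and Step 3,

$$\mathcal N(x_k+\Delta x_k,\lambda_k)=(-E_k\Delta x_k,\ t_kz_k)+O(r_k^2)=O(r_k^2).$$

By (14), some $(\hat x,\hat\lambda)\in\Omega$ lies within $O(r_k^2)$ of $(x_k+\Delta x_k,\lambda_k)$. By (13) and (16), $x_{k+1}=\hat x+O(r_k^2)$. Since $0\le\hat\lambda\le z_{\max}\mathrm e$, (8) gives $z_{k+1}=\hat\lambda+O(r_k^2)$.

Thus $r_{k+1}=O(r_k^2)$ and $\|w_{k+1}-w_k\|=O(r_k)$. For large $k$ it follows that

$$\|w_{k+1}-w^*\|\le C\sum_{i>k}r_i\le Cr_k^2\le C\|w_k-w^*\|^2.\qquad\triangle$$

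## 3 Overall Algorithm

Following [1, 3], equality constraints are handled through the problems

$$\min f(x)+\rho\sum_{j=1}^{m_{\rm e}}c_j(x)\quad\text{s.t.}\quad c(x)\ge0,\ d(x)\ge0. \tag{P$_\rho$}$$

Let $X$ and $\tilde X$ be the feasible sets of (P) and $(\mathrm P_\rho)$. If $x$ is a KKT point of $(\mathrm P_\rho)$ with multipliers $(y,z)$, and $c(x)=0$, then $(x,y-\rho\mathrm e,z)$ is a KKT triple of (P). Here the Lagrangian of (P) is $f-\langle\bar y,c\rangle-\langle z,d\rangle$.

**Assumption 1.** $f$, $c$ and $d$ are $C^1$.

**Assumption 2.** For every $x\in\tilde X$:

- (i) the gradients of the constraints of $(\mathrm P_\rho)$ active at $x$ are linearly independent;
- (ii) if $x\notin X$, then $\sum_j\nabla c_j(x)$ is not a nonnegative combination of these gradients.

When Section 2.1 is applied to $(\mathrm P_\rho)$, the dual iterate is $(y_k,z_k)$ and its cap is called $w_{\max}$. We write $\lambda_k^0=(y_k+\Delta y_k^0,z_k+\Delta z_k^0)$ and $\lambda_k=(y_k+\Delta y_k,z_k+\Delta z_k)$.

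**Algorithm A** (that of [1] when $\chi=0$).

*Parameters.* Those of Section 2.1, together with $\gamma_1,\gamma_2,\gamma_3>0$ and $\delta>1$.

*Data.* $\rho_0>0$, a point $x_0$ with $c(x_0)>0$ and $d(x_0)>0$, and $(y_0,z_0)$ with components in $(0,w_{\max}]$.

*Step 1.* Compute $(\Delta x_k^0,\lambda_k^0)$ for $(\mathrm P_{\rho_k})$. Stop if $\Delta x_k^0=0$ and $m_{\rm e}=0$.

*Step 2.* If

$$\|\Delta x_k^0\|\le\gamma_1,\qquad y_k+\Delta y_k^0\not\ge\gamma_2\mathrm e,\qquad\lambda_k^0\ge-\gamma_3\mathrm e, \tag{17}$$

set $\rho_{k+1}=\delta\rho_k$ and leave $x,y,z,W$ unchanged. Otherwise set $\rho_{k+1}=\rho_k$ and complete the iteration of Section 2.1 for $(\mathrm P_{\rho_k})$.

*Step 3.* Increase $k$ by one and return to Step 1.

If $\Delta x_k^0=0$ and $m_{\rm e}>0$, then $\lambda_k^0=0$ and (17) holds. So the algorithm is well defined.

## 4 Convergence Analysis

**Assumption 3.** The sequence $\{x_k\}$ is infinite and bounded. There are $\sigma_1,\sigma_2>0$ with $S_k\succeq\sigma_1\mathrm{Id}$ and $\|W_k\|\le\sigma_2$ for all $k$.

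Assumptions 1–3 are Assumptions 2–4 of [1], for a bounded infinite run. The next lemma is [1, Lemma 4]. We include a condensed proof to show that $\chi$ plays no part in it.

**Lemma 7.** *Under Assumptions 1–3, $\rho_k$ is eventually equal to a constant $\bar\rho$.*

*Proof.* Otherwise (17) holds infinitely often and $\rho_k\to\infty$. Along a subsequence of these iterations, $x_k\to x^*$ and

$$(\rho_k,\lambda_k^0)/\|(\rho_k,\lambda_k^0)\|\to(\omega,\hat y,\hat z)\ne0.$$

By (17), this limit is nonnegative and some component of $\hat y$ is zero. By (3) and $\|\Delta x_k^0\|\le\gamma_1$, the components belonging to constraints inactive at $x^*$ vanish. From (2),

$$\omega\sum_j\nabla c_j(x^*)=\sum_j\hat y^{(j)}\nabla c_j(x^*)+\sum_j\hat z^{(j)}\nabla d_j(x^*).$$

Assumption 2(i) gives $\omega>0$, and Assumption 2(ii) then gives $x^*\in X$. Now Assumption 2(i) forces $\hat y=\omega\mathrm e$, a contradiction. △

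**Theorem 8.** *Suppose Assumptions 1–3 hold, and let $\chi\in[0,1)$. For large $k$ put*

$$\Xi_k=(x_k,\ y_k+\Delta y_k-\bar\rho\mathrm e,\ z_k+\Delta z_k).$$

*Then $\{\Xi_k\}$ is bounded and $\Delta x_k\to0$. Moreover:*

(i) *If $f,c,d$ are tame, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $\Xi_k$ converges to a KKT triple $(x^*,\bar y^*,z^*)$ of (P). If they are real analytic, then $\|x_k-x^*\|=O(k^{-a})$ for some $a>0$.*

(ii) *If some accumulation point of $\{x_k\}$ is isolated among the stationary points of $(\mathrm P_{\bar\rho})$, then $\Xi_k$ converges to a KKT triple of (P).*

(iii) *If $\chi>0$, or if all $c_j$ and $d_j$ are convex (for example, affine), then every accumulation point of $\{\Xi_k\}$ is a KKT triple of (P).*

*Proof.* By Lemma 7, a tail of the run is a run of the iteration of Section 2.1 on $(\mathrm P_{\bar\rho})$, and it satisfies (H1)–(H3). Lemma 1 and Proposition 2 give the first two claims.

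Suppose $x_k\to x^*$ on an infinite set $K$, where $x^*$ is a KKT point of $(\mathrm P_{\bar\rho})$ with multipliers $(y^*,z^*)\ge0$. By Proposition 2, $\Delta x_k^0\to0$, and both $\lambda_k^0$ and $\lambda_k$ tend to $(y^*,z^*)$ on $K$. So the first and third conditions in (17) hold for large $k\in K$. The penalty parameter no longer increases, so the second condition fails. Hence

$$y^*\ge\gamma_2\mathrm e. \tag{18}$$

Complementarity gives $c(x^*)=0$. Thus $\Xi_k$ converges on $K$ to a KKT triple of (P). Parts (i), (ii) and (iii) now follow from Propositions 4, 3 and 5, respectively. △

**Remark.** Assumption 5 of [1] implies the hypothesis of (ii). So does Assumption 6 of [1], since by Assumption 2(i) all stationary points near a strictly complementary KKT point are KKT points. Part (ii) therefore contains [1, Theorem 6].

**Theorem 9.** *Suppose Assumptions 1–3 hold, the data are $C^3$, and $x_k$ converges, as it does in Theorem 8(i) or (ii). Then $\Xi_k$ tends to a KKT triple $(x^*,\bar y^*,z^*)$ of (P). Suppose also that:*

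- *$z^{*(j)}>0$ whenever $d_j(x^*)=0$;*
- *the KKT points of (P) near $x^*$ form a $C^1$ submanifold $M$, and their multipliers satisfy $(\bar y+\bar\rho\mathrm e,z)\le w_{\max}\mathrm e$;*
- *the Hessian $H^*$ of the Lagrangian at the limit satisfies $\langle h,H^*h\rangle>\sigma\|h\|^2$ for all $h\ne0$ orthogonal to $T_{x^*}M$ and to the gradients of the equality and active inequality constraints;*
- *for all large $k$, $W_k$ is given by (11) for $(\mathrm P_{\bar\rho})$.*

*Then $\alpha_k=1$ for all large $k$, and $(x_k,y_k-\bar\rho\mathrm e,z_k)\to(x^*,\bar y^*,z^*)$ Q-quadratically.*

*Proof.* The first claim follows from Proposition 3 and the proof of Theorem 8. By (18), strict complementarity holds for $(\mathrm P_{\bar\rho})$. By Assumption 2(i), multipliers at nearby stationary points of either problem are close to those at $x^*$. So, again by (18), (P) and $(\mathrm P_{\bar\rho})$ have the same KKT points near $x^*$. Their Lagrangians agree when $\bar y=y-\bar\rho\mathrm e$. Hence (H4) holds for $(\mathrm P_{\bar\rho})$, and Proposition 6 applies. △

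Theorem 8 of [1] is the case $M=\{x^*\}$ with $\sigma$ small, in which $E_k=0$ for large $k$.

## 5 Examples

Both examples have $m_{\rm e}=0$, $z_0=\mathrm e$ and $z_{\max}\ge1$. The parameters $\xi,\eta,\theta,\kappa,\nu,\tau$ are arbitrary. The examples use the curvature of the constraints to place the constraint values on a prescribed sequence.

Let $x=(s,R,p)\in\mathbb R^{n_1}\times\mathbb R^{n_2\times n_1}\times\mathbb R^{n_2}$, with the Frobenius norm on $R$. Define

$$u(x)=p+Rs,\qquad f(x)=\Phi(s)+\langle b(s),u(x)\rangle,\qquad d(x)=Lu(x). \tag{19}$$

Here $\Phi$ is $C^\infty$, $b$ is affine, and $L$ has full column rank, with $L\bar u=\mathrm e$ for some $\bar u$. For $Lu>0$ and $D=\operatorname{diag}(Lu)$, put

$$\Lambda(s,u)=D^{-1}L(L^TD^{-1}L)^{-1}b(s).$$

This is the unique $\lambda$ with $L^T\lambda=b(s)$ and $D\lambda\in\operatorname{range}L$.

**Lemma 10.** *Let $\{s_k\}$ be bounded, with $\Delta s_k=s_{k+1}-s_k$ and $h_k=\|\Delta s_k\|>0$. Let $Lu_k>0$, and let $\Lambda_k=\Lambda(s_k,u_k)$ be bounded. Suppose that:*

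(i) *$\sum_kh_k^{\nu-1}<\infty$ and $\|u_k\|+\|u_{k+1}\|=O(h_k^\nu)$;*

(ii) *$\|\Delta s_k+\nabla\Phi(s_k)\|\le h_k/4$ and $\Phi(s_{k+1})\le\Phi(s_k)+\langle\nabla\Phi(s_k),\Delta s_k\rangle+h_k^2/4$;*

(iii) *$\min_j\Lambda_k^{(j)}\le-\frac12$, and whenever $\Lambda_k^{(j)}<0$,*

$$(Lu_{k+1})^{(j)}\ge(1+\chi|\Lambda_k^{(j)}|)(Lu_k)^{(j)}+\chi(2h_k)^\nu .$$

*Then, after finitely many initial terms are discarded, there are matrices $W_k$ for which the iteration satisfies (H3) and generates $x_k=(s_k,R_k,u_k-R_ks_k)$, with $\{R_k\}$ convergent.*

*Proof.* Start with $R=0$, and assume inductively that $\|R_k\|\le1$ and $z_k=\mathrm e$. All estimates below are uniform under this hypothesis, so they hold once enough initial terms are discarded.

We take $W_k=\operatorname{diag}(\hat W,0)$, where $\hat W$ acts on $(s,R)$ and has eigenvalues in $[\frac12,\frac32]$. For a direction $\Delta x$, write $P=(\Delta s,\Delta R)$ and $\Delta u=\Delta p+\Delta R\,s_k+R_k\Delta s$. Then

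$$\langle\Delta x,S_k\Delta x\rangle=\langle P,\hat WP\rangle+\|D^{-1/2}L\Delta u\|^2\ge\beta\|\Delta x\|^2,$$

so the matrix bounds in (H3) hold.

With $G=\nabla\Phi(s_k)+(b')^Tu_k$, the system (2)–(3) becomes

$$L^T\lambda=b(s_k),\qquad\hat WP=-(G,0),\qquad L\Delta u=t\mathrm e-D\lambda .$$

Thus $\lambda=\Lambda_k$ for every $t$, the vector $P$ does not depend on $t$, and $v_k=(0,0,\bar u)$. Also $\Delta u=\Delta u^0+t\bar u$, where $\Delta u^0=O(h_k^\nu)$ does not depend on $\hat W$.

For a trial value $t'\in[0,(2h_k)^\nu]$, put

$$\Delta R(t')=(u_{k+1}-u_k-\Delta u^0-t'\bar u)\,\Delta s_k^T/h_k^2=O(h_k^{\nu-1}),\qquad P=(\Delta s_k,\Delta R(t')).$$

By (ii), the vector $Y=-(G,0)-P$ satisfies $\|Y\|\le\|P\|/2$. A multiple of a reflection (or of the identity) gives a symmetric $E$ with $EP=Y$ and $\|E\|\le\frac12$. With $\hat W=\mathrm{Id}+E$ we obtain

$$\Delta x^0(t')=\big(\Delta s_k,\ \Delta R(t'),\ \Delta u^0-\Delta R(t')s_k-R_k\Delta s_k\big).$$

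Its norm is at most $\sqrt2h_k+o(h_k)\le2h_k$. So the continuous map $t'\mapsto\|\Delta x^0(t')\|^\nu$ has a fixed point in $[0,(2h_k)^\nu]$. Use the $\hat W$ belonging to this fixed point $t'$.

Since $\varepsilon_k^2\ge h_k^2/2$ and $t'\langle g,v_k\rangle=O(h_k^\nu)$, the iteration selects $t_k=t'$. Hence

$$u(x_k+\Delta x_k)=u_k+\Delta u+\Delta R\,\Delta s_k=u_{k+1}.$$

By (iii), $J_k\ne\emptyset$, so $\Delta\tilde x_k=0$ and $z_{k+1}=\mathrm e$. Test (6) holds at $\alpha=1$. So does (7), by (3) and (iii).

Finally, (ii) gives $\langle\nabla\Phi(s_k),\Delta s_k\rangle\le-\frac34h_k^2$. Therefore

$$f(x_k+\Delta x_k)-f(x_k)-\xi\langle g,\Delta x_k\rangle\le-\tfrac34(1-\xi)h_k^2+\tfrac14h_k^2+O(h_k^\nu)<0.$$

Thus $\alpha_k=1$. By (i), the increments of $R_k$ are summable, with total norm at most $1$ once enough terms are discarded. This closes the induction. △

**Example 1 (tameness cannot be replaced by smoothness when $\chi=0$).** Take $n_1=n_2=2$, $L=\mathrm{Id}$ and

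$$b(s)=(s^{(1)}-\tfrac12,\ -s^{(1)}-\tfrac12).$$

Then $\Lambda(s,u)=b(s)$, which always has a component at most $-\frac12$.

For $\Phi$ we use the "Mexican hat" of [8]; see [15] for another discrete use of it. In polar coordinates $(r,\phi)$, let $T=1/(1-r^2)$ and $A=r^2T'^2/(1+r^2T'^2)$. Put

$$\Phi_0=\exp(-T)\,[1-A\sin(\phi-T)]\quad(\tfrac14\le r<1),\qquad\Phi_0=0\quad(r\ge1),$$

and extend $\Phi_0$ smoothly to $r<\frac14$. On the spiral $\phi=T(r)$, the negative gradient field has

$$\dot r=T'(1-A)\exp(-T)>0,\qquad\dot\phi=A\exp(-T)/r^2=T'\dot r .$$

So the spiral, from $r=\frac12$ onward, is a gradient trajectory.

Let $\Phi$ be a positive multiple of $\Phi_0$ with $\|\nabla^2\Phi\|\le\frac1{10}$. Let $s(\cdot)$ be this trajectory of $\dot s=-\nabla\Phi(s)$, and put $s_k=s(k)$. Gronwall's inequality gives $\|\dot s(t)-\dot s(k)\|\le\|\dot s(k)\|/9$ on $[k,k+1]$. This and the Hessian bound give (ii).

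Along the spiral, $\Phi_0=\exp(-\phi)$, and the derivative of arc length with respect to $\phi$ lies in $[\frac12,2]$. Hence $\|\dot s\|\le C\exp(-\phi)$ and

$$\sum_kh_k^{\nu-1}\le C\int_0^\infty\|\dot s\|^{\nu-1}dt\le C\int_0^\infty\exp(-(\nu-2)\phi)\,d\phi<\infty .$$

The points $s_k$ accumulate on the whole unit circle, so each $b^{(j)}(s_k)$ is positive infinitely often. Let $k_j(k)$ be the first index $i\ge k$ with $b^{(j)}(s_i)>0$, and put

$$u_k^{(j)}=\min_{i\le k_j(k)}h_i^\nu .$$

This sequence is positive, nonincreasing and at most $h_k^\nu$. It satisfies $u_{k+1}^{(j)}=u_k^{(j)}$ when $b^{(j)}(s_k)\le0$. So (i) and (iii) hold with $\chi=0$.

Lemma 10 gives a run of the unchanged algorithm that satisfies (H1)–(H3), with a $C^\infty$ objective and two quadratic constraints. Any multiplier at a stationary point equals $b(s)$. Hence **no accumulation point of the run is a KKT point**.

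**Example 2 (linear independence cannot be replaced by the Mangasarian–Fromovitz condition).** Let $\chi\in[0,1)$ be arbitrary. Take $n_1=1$, $n_2=3$, $\Phi(s)=s^2/8$, $b=(-4,-4,4)$ and

$$Lu=(u^{(3)}+u^{(1)},\ u^{(3)}+u^{(2)},\ u^{(3)}-u^{(1)},\ u^{(3)}-u^{(2)}),\qquad\bar u=(0,0,1).$$

All data are quadratic. Every $d_j$ has derivative $1$ along $(0,0,\bar u)$, so the Mangasarian–Fromovitz condition holds everywhere. Since $u'(x)$ is onto, every subfamily of constraint gradients has constant rank.

Put $s_k=(3/4)^k$, which gives (ii). Let $q=(3/4)^\nu$, $\varrho=q/8$, $N=2^{\nu+1}/q$ and $\omega=2(1-\varrho)/(1+\varrho)\in(1,2)$. The range of $L$ is $\{d:d^{(1)}+d^{(3)}=d^{(2)}+d^{(4)}\}$. Define $u_k$ by the second column below. The third column is verified from $L^T\Lambda_k=b$ and $D\Lambda_k\in\operatorname{range}L$.

| $k$ | $Lu_k$ | $\Lambda_k$ |
|---|---|---|
| even | $Nh_k^\nu(\varrho,1,1,\varrho)$ | $(-1-\omega,\ -1+\omega,\ 3-\omega,\ 3+\omega)$ |
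| odd | $Nh_k^\nu(1,\varrho,\varrho,1)$ | $(-1+\omega,\ -1-\omega,\ 3+\omega,\ 3-\omega)$ |

Condition (i) is immediate. Each $\Lambda_k$ has exactly one negative component, which lies in $(-3,-2)$. The corresponding constraint value moves from $N\varrho h_k^\nu$ to $Nqh_k^\nu=4N\varrho h_k^\nu+(2h_k)^\nu$. So (iii) holds.

The run given by Lemma 10 converges. Every solution of $L^T\lambda=b$ has $\lambda^{(1)}+\lambda^{(2)}=-2$, so **the limit is not a KKT point**.

In both examples, $f$ can be made coercive by changing it outside a ball that contains the run. The failures are therefore not caused by the absence of minimizers.

## 6 Concluding Remarks

On tame problems, the constraint qualification and Hessian bounds of [1] already force bounded runs of Algorithm A to converge to KKT points. On general $C^\infty$ problems they do not even give one KKT accumulation point. Any $\chi>0$ in (7) makes all accumulation points KKT points, and it changes no linear system.

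Boundedness of the iterates remains a hypothesis, and the quadratic rate still needs strict complementarity. The examples rely on specially chosen matrices $W_k$. They do not settle whether the same failures occur under a fixed rule such as (11).

## 7 Appendix

The index $k$ is dropped when no confusion can arise.

**Proof of the rate in Proposition 4.** We first show that $\varepsilon_k^2\le C\|\Delta x_{k-1}\|$. Put $s=\|\Delta x_{k-1}\|$, which is bounded. By Lemma 1, $t_{k-1}\le C\varepsilon_{k-1}^2\le Cs$. Use (2)–(3) at iteration $k-1$, the bound $\|x_k-x_{k-1}\|\le2s$, and Lipschitz continuity of the gradients on bounded sets. These give, at $x_k$,

$$\|g-B^T\lambda_{k-1}\|\le Cs,\qquad d_j|\lambda_{k-1}^{(j)}|\le Cs .$$

The second bound also holds at $x_{k-1}$.

Let $\mu=\lambda_{k-1}$ if $J_{k-1}\ne\emptyset$, and $\mu=\max\{\lambda_{k-1},0\}$ otherwise. In the second case, each negative component satisfies $|\lambda_{k-1}^{(j)}|^2\le d_j(x_{k-1})|\lambda_{k-1}^{(j)}|\le Cs$. So in both cases $\|g-B^T\mu\|\le C\sqrt s$.

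The dual update gives $|\mu^{(j)}|\le Cz_k^{(j)}$. Hence $\|Q_k^{-1/2}\mu\|^2\le C\sum_jd_j|\mu^{(j)}|\le Cs$. By Lemma 1(b) and (c),

$$\varepsilon_k^2=-\langle g-B^T\mu,\Delta x_k^0\rangle-\langle Q_k^{-1/2}\mu,Q_k^{1/2}B\Delta x_k^0\rangle\le C\sqrt s\,\varepsilon_k .$$

This proves the bound. The dual update then gives $z_k\ge\beta s^2\mathrm e\ge\beta\varepsilon_k^4\mathrm e$.

Along the arc, $f$ and $d_j$ differ from their first order models in $\alpha$ by at most $C\alpha^2\|\Delta x^0\|$. So (5) holds for $\alpha\le\beta\varepsilon_k$. By (3),

$$d_j(x(\alpha))\ge d_j\,(1-\alpha\lambda^{(j)}/z^{(j)})+\alpha t_k-C\alpha^2\|\Delta x^0\|.$$

Lemma 1(b) gives $t_k/\|\Delta x^0\|\ge\beta\varepsilon_k^{2\nu-2}$. Thus (6) and (7) hold for $\alpha\le\beta\min\{\varepsilon_k^4,\varepsilon_k^{2\nu-2}\}$. With $N=\max\{6,2\nu\}$, we obtain $\alpha_k\ge\beta\varepsilon_k^{N-2}$ and

$$F_k-F_{k+1}\ge\beta\varepsilon_k^N .$$

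By (H2), the set $\{(x,s):d_j(x)=(s^{(j)})^2\ \forall j\}$ is an analytic manifold. The gradient of $f$ on it has norm $\min_\lambda\|(g-B^T\lambda,2\operatorname{diag}(s)\lambda)\|$. Łojasiewicz's gradient inequality (see [8]) bounds this norm below by $\beta|f-f(x^*)|^\vartheta$ near the limit, for some $\vartheta\in[\frac12,1)$. So $\varepsilon_k\ge\beta F_k^\vartheta$ for large $k$, and (9) holds with $\varphi(F)=CF^{1-\vartheta}$.

Hence $F_k-F_{k+1}\ge\beta F_k^{N\vartheta}$, where $N\vartheta>1$. By convexity, $F_{k+1}^{1-N\vartheta}\ge F_k^{1-N\vartheta}+\beta$. Therefore

$$\|x_k-x^*\|\le CF_k^{1-\vartheta}=O\big(k^{-(1-\vartheta)/(N\vartheta-1)}\big).\qquad\triangle$$

**Proof of (13).** This adapts the unit step argument of [2]. We use $E_k\succeq0$ in place of the Hessian approximation condition assumed there.

Put $s=\|\Delta x_k\|$. By Lemma 1 and Proposition 2, $s/\|\Delta x^0\|\to1$. So $t=O(s^\nu)$ and $\langle g,\Delta x\rangle\le-\beta s^2$. Also $\pi\to0$, and hence $\psi=o(s^2)$.

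For $j\in I$, (3) gives $d_j=O(s)$ and

$$d_j(x_k+\Delta x)=t+d_j\,(1-\lambda^{(j)}/z^{(j)})+O(s^2)=O(s^2+\pi s).$$

By (12) and (H2), problem (4) has a unique solution, and $\Delta\tilde x=O(s^2+\pi s)=o(s)$. The correction is therefore retained.

Let $x^+=x(1)$. Since $\tau<3$ and $\kappa<1$,

$$d_j(x^+)=\psi+O(s^3+\pi s^2)=(1+o(1))\psi>0,\qquad j\in I.$$

The other constraints are inactive at $x^*$, so (6) holds at $\alpha=1$. Test (7) is void.

For $j\notin I$ we have $\lambda^{(j)}=q^{(j)}(t-\langle\nabla d_j,\Delta x\rangle)=o(s)$. So the function $f-\sum_{j\in I}\lambda^{(j)}d_j$ has gradient $-W\Delta x+o(s)$ and Hessian $H_k+o(1)$ at $x_k$. Put $\Gamma=\sum_{j\in I}\lambda^{(j)}d_j\ge0$. Expanding this function and using (3) gives

$$f(x^+)-f(x_k)=-\langle\Delta x,W\Delta x\rangle+\tfrac12\langle\Delta x,H_k\Delta x\rangle-\Gamma+o(s^2),$$

$$\langle g,\Delta x\rangle=-\langle\Delta x,W\Delta x\rangle-(1+o(1))\Gamma+o(s^2).$$

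Hence

$$f(x^+)-f(x_k)-\tfrac12\langle g,\Delta x\rangle=-\tfrac12\langle\Delta x,E_k\Delta x\rangle-(\tfrac12+o(1))\Gamma+o(s^2)\le o(s^2).$$

Since $\xi<\frac12$ and $\langle g,\Delta x\rangle\le-\beta s^2$, test (5) holds at $\alpha=1$ for large $k$. △
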